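\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title[Division and death rates from the genealogy of survivors]{Nonparametric estimation of the division and death rates of an age dependent branching process from the genealogy of its survivors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a branching population, an individual of age $x$ at time $t\in[0,T]$ splits into two newborns at rate $\lambda(t)B(x)$, where $B(0)=1$, and dies at rate $\mu(t)$. Each individual alive at time $T$ is sampled with probability $\rho$, and only the dated genealogy of the sample is observed. The three functions and $\rho$ are unknown. For constant $B$, Louca and Pennell showed that infinitely many histories $(\lambda,\mu)$ give the same law to this genealogy. For positive rates, with $B,\lambda$ continuously differentiable and $\mu$ continuous, we prove that $(B,\lambda,\mu,\rho)$ is identifiable if and only if $B$ is constant on no interval $[0,a]$ with $a>T/2$. Suppose next that $B,\lambda,\mu$ lie in H\"older balls of orders $\beta+2,\beta+1,\beta$, and that $B,\lambda,\rho,|B'(0)|$ are bounded away from zero. From one genealogy with $n$ lineages at time $0$, we estimate the three functions, uniformly on interior intervals, at the rates $h_n^{\beta+2},h_n^{\beta+1},h_n^{\beta}$, where $h_n=(\log n/n)^{1/(2\beta+5)}$. The estimator does not use $\beta$, and the three rates are minimax optimal.
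\end{abstract}

\maketitle

\section{\textsc{Introduction}}

\subsection{Motivation}

Consider a population structured by age, whose mean density $\mathfrak n(t,x)$ solves
\[
\partial_t\mathfrak n+\partial_x\mathfrak n+\big(\lambda(t)B(x)+\mu(t)\big)\mathfrak n=0,\qquad
\mathfrak n(t,0)=2\lambda(t)\int_0^\infty B(x)\mathfrak n(t,x)dx.
\]
The function $B$ describes the effect of age on division, $\lambda$ the effect of the environment, and $\mu$ the mortality. The underlying particle system is a binary Bellman-Harris process in a varying environment.

Hoffmann and Olivier~\cite{HO} studied the case $\lambda=1$, $\mu=0$, when every individual is followed from birth. If $B$ has smoothness $s$ and $n$ is the mean population size, they obtain the optimal rate $n^{-s/(2s+1)}$ under a mixing condition. They also ask what the individuals alive at the terminal time reveal, and argue that their ages should only give the rate $n^{-s/(2s+3)}$.

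Many populations cannot be followed at all. For cells in an organism, or for species, one samples some survivors and reconstructs their dated genealogy from molecular data~\cite{NMH,SPS}. No death appears in such a tree, and many divisions are missing. Whether the death rate can still be recovered is a central question of phylogenetic inference~\cite{MRH}. For constant $B$ the answer is negative. Louca and Pennell~\cite{LP} showed that a birth-death history belongs to an infinite-dimensional \emph{congruence class} of histories which all give the same law to the tree. If $\rho$ is unknown, even constant rates are not identifiable~\cite{Stadler}.

We show that age dependent division removes this obstruction, with no parametric assumption on $B$, $\lambda$ or $\mu$, and we determine how accurately each of them can be estimated.

\subsection{Objectives and results}

\subsubsection*{Observation scheme}
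Each individual alive at time $T$ is sampled independently with probability $\rho$. We observe the tree spanned by the sample, with its branching times. There are three difficulties.
\begin{itemize}
\item[{\bf 1)}] \emph{Hidden divisions:} a branch consists of an unknown number of lifetimes, so ages are not observed.
\item[{\bf 2)}] \emph{Selection:} a division is visible only if both daughters contribute to the sample. The probability of this event depends on time and on all the unknowns.
\item[{\bf 3)}] \emph{Confounding:} to leading order, a rapid variation of $\lambda$ can be cancelled by a variation of $\mu$, whatever $B$ is.
\end{itemize}

\subsubsection*{Main results}
Let $[0,a_B]$ be the longest initial interval on which $B$ is constant. Theorem~\ref{thm:id} states that, for positive and sufficiently regular rates,
\[
(B,\lambda,\mu,\rho)\ \text{is identifiable}\quad\Longleftrightarrow\quad a_B\le T/2 .
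\]
The mechanism is that a hidden division resets the age of the lineage on which it occurs, and so affects the times of later visible divisions. Proposition~\ref{prop:ext} extends identifiability to division rates that vanish at age zero like $x^k$, $k\ge1$. It also covers additive age dependent mortality, when $\rho$ is known and $B'(0)\neq0$.

Theorems~\ref{thm:up} and~\ref{thm:low} concern one genealogy with $n$ lineages at time $0$. On H\"older balls where $B,\lambda,\rho$ and $|B'(0)|$ are bounded below, the minimax rates for uniform loss on interior intervals are as follows.
\[
\begin{array}{c|ccc}
\text{function}&B&\lambda&\mu\\ \hline
\text{smoothness}&\beta+2&\beta+1&\beta\\[2pt]
\text{rate}&\big(\frac{\log n}{n}\big)^{\frac{\beta+2}{2\beta+5}}&\big(\frac{\log n}{n}\big)^{\frac{\beta+1}{2\beta+5}}&\big(\frac{\log n}{n}\big)^{\frac{\beta}{2\beta+5}}
\end{array}
\]
The three problems are thus ill-posed of orders $0$, $1$ and $2$. With $s=\beta+2$, the exponent for $B$ is $s/(2s+1)$, which is the one found in~\cite{HO} under complete observation.

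Earlier work restores identifiability by restricting the form of the rates or by adding data. Legried and Terhorst treat piecewise constant and piecewise polynomial rates~\cite{LT1,LT2}. The closest result is that of Dieselhorst and Stadler~\cite{DS}. They identify general rates in the Markov model when the numbers of hidden births on the branches are observed, directly or through mutations occurring at birth. We also exploit hidden births, but we use the tree alone. Age dependence does not always have this effect: if only mortality depends on age and mothers survive giving birth, the tree is a coalescent point process, described by a single function~\cite{LS}.

The law of the genealogy under age dependent division is studied by Jones~\cite{Jones} and Andersen \emph{et al.}~\cite{ASWB}, and Hagen \emph{et al.}~\cite{HHSS} use such models to explain the shapes of empirical phylogenies. Identifiability and estimation from population counts are considered in~\cite{CH,Olaye}. We are not aware of an earlier identifiability criterion, or of minimax rates, for the model considered here.

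Our statistics are counts of pairs of divisions in the same lineage. Many-to-one formulae for such pairs control variances in~\cite{HO}, following the method of~\cite{BDMT}; here they carry the signal. The estimator is defined by multiscale constraints, in the spirit of Nemirovski~\cite{Nem}. Its analysis uses the compactness-uniqueness method of inverse problems, see for instance~\cite{SU}.

\subsubsection*{Organisation of the paper}
Section~\ref{sec:id} describes the law of the genealogy and states the identifiability results. Section~\ref{sec:stat} constructs the estimator, gives the upper and lower bounds, and discusses their scope. The proofs are in Section~\ref{sec:proofs}. Two analytic lemmas are proved in the appendix.

\section{\textsc{Identifiability from reduced trees}}\label{sec:id}

\subsection{Reduced trees}

Fix $T>0$. Let $\Theta$ be the set of $\vartheta=(B,\lambda,\mu,\rho)$ such that $B,\lambda\in C^1([0,T])$ are positive, $B(0)=1$, $\mu\in C([0,T])$ is nonnegative, and $\rho\in(0,1]$. Individuals evolve independently. At time $t$, an individual of age $x$ dies at rate $\mu(t)$, and is replaced by two individuals of age $0$ at rate $\lambda(t)B(x)$.

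An individual is \emph{successful} if it is sampled or has a sampled descendant. A division is a \emph{node} if both daughters are successful. The \emph{reduced tree} consists of the nodes $u$, their times $t_u$, the sampled individuals (or \emph{leaves}), and the strict ancestral order $\prec$. We write $\Q^s_\vartheta$ for the law of the reduced tree of an individual born at time $s$ and conditioned to be successful. We call $\vartheta$ \emph{identifiable} if $\Q^0_{\wt\vartheta}\ne\Q^0_\vartheta$ for every other $\wt\vartheta\in\Theta$.

\subsection{The observable kernel}

For functions on $\Delta=\{(s,t):0\le s\le t\le T\}$, put
\[
(F_1\star_\lambda F_2)(s,t)=\int_s^tF_1(s,r)\lambda(r)F_2(r,t)dr,
\]
and write $\star$ when the weight is $1$. Define
\[
S(s,t)=\exp\Big(-\int_s^t\lambda(r)B(r-s)dr\Big),\qquad f(s,t)=B(t-s)S(s,t),
\]
and let $H$ solve the Volterra equation
\begin{equation}\label{eq:H}
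H=f+2H\star_\lambda f=f+2f\star_\lambda H .
\end{equation}
Without mortality, the family of an individual born at time $s$ has division intensity $\lambda(t)H(s,t)$ at time $t$, and mean size
\begin{equation}\label{eq:N}
N(s,t)=1+\int_s^t\lambda(r)H(s,r)dr=(S+2H\star_\lambda S)(s,t).
\end{equation}
Let $m(s,t)=\exp(-\int_s^t\mu)$, and let $q(s)$ be the probability that an individual born at time $s$ is successful. Following one line of descent gives $q(s)\ge\rho m(s,T)$. Set
\begin{equation}\label{eq:UM}
U(s,t)=\frac{m(s,t)\lambda(t)H(s,t)q(t)^2}{q(s)},\quad M(s)=\frac{\rho m(s,T)N(s,T)}{q(s)},\quad V(s,t)=\frac{U(s,t)}{M(s)} .
\end{equation}
With $v=\lambda q/M$, these definitions give
\begin{equation}\label{eq:G}
V(s,t)=v(t)e^{G(s,t)},\qquad G(s,t)=\log\frac{H(s,t)N(t,T)}{N(s,T)} .
\end{equation}
The function $G$ depends only on $(B,\lambda)$. It vanishes on the diagonal, so $v(t)=V(t,t)$.

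\begin{prop}\label{prop:V}
\begin{enumerate}
\item[(i)] Under $\Q^s_\vartheta$, the node times have mean density $U(s,\cdot)$ and the mean number of leaves is $M(s)$.
\item[(ii)] Two parameters give the same law $\Q^0$ if and only if they give the same kernel $V$.
\item[(iii)] We have
\begin{equation}\label{eq:rec}
\frac1{M(s)}=1-\int_s^TV(s,t)dt,\qquad \rho\exp\Big(-\int_s^T\mu\Big)=\frac{v(s)M(s)^2}{\lambda(s)N(s,T)} .
\end{equation}
\item[(iv)] Conversely, take $(B,\lambda)$ as in $\Theta$ and any positive $v\in C^1([0,T])$. Define $V$ by \eqref{eq:G}, and then $M,\rho,\mu$ by \eqref{eq:rec}. If $\sup_s\int_s^TV(s,t)dt<1$, $\mu\ge0$ and $\rho\le1$, then $V$ is the kernel of $(B,\lambda,\mu,\rho)$.
\end{enumerate}
\end{prop}

Mortality and sampling are therefore absorbed in the factor $v$, and the question is whether $G$ determines $(B,\lambda)$.

\subsection{Identifiability results}

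Let $a_B=\max\{a\le T:B=1\text{ on }[0,a]\}$.

\begin{thm}[Identifiability criterion]\label{thm:id}
Let $\vartheta\in\Theta$. If $a_B\le T/2$, then $\vartheta$ is identifiable. If $a_B>T/2$ and $\mu$ is positive, it is not. More precisely, for every function $c$ that is small enough in $C^1$, has compact support in $(T-a_B,a_B)$ and has integral zero, the parameter
\begin{equation}\label{eq:congr}
\Big(B,\ \lambda+c,\ \mu+c-\big(\log(1+c/\lambda)\big)',\ \rho\Big)
\end{equation}
gives the same law as $\vartheta$.
\end{thm}

The transformation \eqref{eq:congr} is that of~\cite{LP}. The interval $(T-a_B,a_B)$ is the period during which no individual is old enough to feel its age, and no newborn will become so before $T$.

\begin{prop}[Two other models]\label{prop:ext}
\begin{enumerate}
\item[(i)] In the definition of $\Theta$, require instead that $B\in C^1([0,T])$ be positive on $(0,T]$, with $B(x)\sim x^k$ as $x\to0$ for some unknown real $k\ge1$. Then every parameter is identifiable in this class.
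\item[(ii)] Let $\vartheta\in\Theta$ and let the death rate be $\mu(t)+D(x)\ge0$, where $D\in C^1([0,T])$ is unknown and $D(0)=0$. If $\rho$ is known and $B'(0)\ne0$, then $(B,\lambda,\mu,D)$ is identifiable in this class.
\end{enumerate}
\end{prop}

Up to normalisation, part (i) includes the gamma and Weibull hazards with shape at least $2$.

\section{\textsc{Statistical estimation}}\label{sec:stat}

\subsection{Construction of an estimation procedure}

\subsubsection*{Data and function spaces}
We observe the independent reduced trees of $n$ individuals alive at time $0$, each conditioned to be successful. Their ages are arbitrary and unknown. This includes the observation of a single tree whose root precedes time $0$. Indeed, condition on the population at time $0$ and on which of its members are successful; then $n$ is the number of branches crossing time $0$.

For $\gamma=k+\alpha$, with $k$ an integer and $0<\alpha\le1$, let $\|\varphi\|_\gamma$ be the largest of the numbers $\|\varphi^{(j)}\|_\infty$, $j\le k$, and
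\[
\sup_{0<|x-y|\le1}|\varphi^{(k)}(x)-\varphi^{(k)}(y)|/|x-y|^\alpha .
\]
These norms increase with $\gamma$. We use the analogous norms on $\Delta$. Fix $0<b<1<L$. For $\beta>0$, let $\Theta_\beta$ be the set of $\vartheta\in\Theta$ such that
\begin{equation}\label{eq:class}
\|B\|_{\beta+2},\ \|\lambda\|_{\beta+1},\ \|\mu\|_\beta\le L,\qquad \min B,\ \min\lambda,\ \rho,\ |B'(0)|\ge b .
\end{equation}
The sets $\Theta_\beta$ decrease with $\beta$ and are compact in $C^2\times C^1\times C^0\times\mathbb R$. The initial individuals may reach ages above $T$. We allow any extension of $B$ to $[0,\infty)$ that is $L$-Lipschitz with values in $[b,L]$.

\subsubsection*{The estimator}
A \emph{strip} of width $h$ is a subset of $\Delta$ of the form
\[
A=\{(s,t):s\in I,\ t-\iota s\in J\},
\]
where $\iota\in\{0,1\}$ and $I,J$ are closed intervals with $|J|=h$. Let $\ell_u$ be the number of leaves descending from the node $u$. For a candidate $\vartheta'$ with kernel $V_{\vartheta'}$, set
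\[
\Gamma_n(A,\vartheta')=\frac1n\sum_{u\prec w}{\bf 1}_A(t_u,t_w)-\frac1n\sum_u\ell_u\int_{t_u}^T{\bf 1}_A(t_u,t)V_{\vartheta'}(t_u,t)dt,
\]
where $u,w$ run over nodes. This statistic is centred at the true parameter, whatever the initial ages.

Let $\mathcal C_n$ be the set of $\vartheta'\in\Theta$ such that
\[
|\Gamma_n(A,\vartheta')|\le\kappa\sqrt{h\log n/n}\quad\text{for every strip $A$ of width }h\ge n^{-1/5},
\]
where $\kappa=\kappa(b,L,T)$ is the constant of Lemma~\ref{lem:conc}. The compact sets $\mathcal C_n\cap\Theta_\beta$ are nested, so those that are nonempty have a common point. Let $\wh\vartheta_n=(\wh B_n,\wh\lambda_n,\wh\mu_n,\wh\rho_n)$ be a measurable choice of such a point, and a fixed parameter if all these sets are empty.

\subsection{Convergence results}

Put $h_n=(\log n/n)^{1/(2\beta+5)}$.

\begin{thm}[Upper rates of convergence]\label{thm:up}
Let $\beta>0$ and $\tau\in(0,T)$. There are $C_0,n_0$, depending only on $\beta,b,L,T,\tau$, with the following property. For $n\ge n_0$, every $\vartheta\in\Theta_\beta$ and all initial ages, with probability at least $1-1/n$,
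\begin{gather*}
\sup_{[0,T-\tau]}|\wh B_n-B|\le C_0h_n^{\beta+2},\qquad
\sup_{[\tau,T]}|\wh\lambda_n-\lambda|+|\wh\rho_n-\rho|\le C_0h_n^{\beta+1},\\
\sup_{[\tau,T]}|\wh\mu_n-\mu|\le C_0h_n^{\beta}.
\end{gather*}
\end{thm}

\begin{thm}[Lower rates of convergence]\label{thm:low}
Let $\beta>0$. Assume that $\Theta_\beta$ contains a parameter with $\mu>0$, $\rho<1$ and strict inequalities in \eqref{eq:class}. Let the initial ages be zero, and let $\mathcal D\subset(0,T)$ be a compact interval with nonempty interior. For some $c_0>0$,
\[
\liminf_{n\to\infty}\ \inf_{\wh\mu}\ \sup_{\vartheta\in\Theta_\beta}\PP_\vartheta\Big(\sup_{\mathcal D}|\wh\mu-\mu|\ge c_0h_n^\beta\Big)>0,
\]
where the infimum runs over all estimators. The same holds for $\lambda$ with the rate $h_n^{\beta+1}$, for $B$ with the rate $h_n^{\beta+2}$, and for $\rho$ with the rate $n^{-(\beta+1)/(2\beta+5)}$.
\end{thm}

\subsection{Discussion of the results}

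\subsubsection*{Rates of convergence}
Perturb $B$ by $g$ and $\lambda$ by $c$, and put $C(t)=\int_t^Tc$. Lemma~\ref{lem:lin} shows that $G$ changes by
\[
P(s,t)g(t-s)+Q(s,t)C(t)+\text{smoother terms},
\]
where $P>0$ and $Q(s,t)\approx B'(0)(t-s)$ near the diagonal. A function of $t$ alone could be absorbed in $\log v$. The second term cannot, because $Q$ varies with $s$. Thus $g$ and $C$ are estimated like regression functions of one variable. Recovering $\lambda$ costs one derivative, and by \eqref{eq:rec} recovering $\mu$ costs a second one.

\subsubsection*{The product form}
Some restriction on the joint effect of time and age is necessary. By the branching property \eqref{eq:K} below, a reduced tree is itself a fully sampled population without death, whose division rate is some function of $(t,x)$. If all such functions were allowed, mortality could never be detected. The form $\lambda(t)B(x)$ is the proportional hazards assumption, with both factors unknown.

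\subsubsection*{Limitations}
We assume that the tree is dated exactly. The rates are proved under \eqref{eq:class} only, and not for all the models of Theorem~\ref{thm:id} and Proposition~\ref{prop:ext}. For $\rho$, the two bounds differ by a logarithmic factor. The estimator uses $b$ and $L$, and we make no claim about its computational cost. The constant $C_0$ comes from a compactness argument and is not explicit.

\section{\textsc{Proofs}}\label{sec:proofs}

When two parameters are compared, objects attached to the second carry a tilde, and $\delta F=\wt F-F$. We always write
\[
g=\delta B,\qquad c=\delta\lambda,\qquad C(t)=\int_t^Tc(r)dr .
\]
The symbol $\lesssim$ hides constants depending on $\beta,b,L,T$, and on the interval considered when it is fixed. We use freely the uniqueness of solutions of Volterra equations of the second kind with bounded kernels.

\subsection{Preliminaries}

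\subsubsection*{Regularity and interpolation}
The next two lemmas are proved in the appendix.

\begin{lem}\label{lem:reg}
For $\vartheta\in\Theta$, the functions $H,N,q,M,V$ are positive and $C^1$, and depend continuously on $\vartheta$ for the uniform norm. On $\bigcup_\beta\Theta_\beta$, they are bounded below and bounded in $C^1$ in terms of $b,L,T$. On $\Theta_\beta$, we have $\|H\|_{\beta+2}+\|N\|_{\beta+2}+\|G\|_{\beta+2}+\|V\|_{\beta+1}\lesssim1$. For two pairs $(B,\lambda)$ satisfying \eqref{eq:class},
\[
\|\delta H\|_{\beta+2}+\|\delta N\|_{\beta+2}\lesssim\|g\|_{\beta+2}+\|c\|_{\beta+1}.
\]
\end{lem}

\begin{lem}\label{lem:interp}
Let $\varphi$ be defined on $\Delta$, or on an interval whose length is bounded below, with $\|\varphi\|_\gamma\lesssim1$. Let $h$ be small enough. Suppose that the mean of $\varphi$ over every axis-parallel square of side $h$ (respectively, every interval of length $h$) in its domain is $O(h^\gamma)$. Then $\|\varphi\|_\infty\lesssim h^\gamma$. If $\gamma>1$, its first derivatives are $O(h^{\gamma-1})$.
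\end{lem}

\subsubsection*{Many-to-one formulae}
\begin{proof}[Proof of Proposition~\ref{prop:V}]
Mortality does not depend on age, so it multiplies the mean intensities at time $t$ by $m(s,t)$. A division at time $t$ is a node with probability $q(t)^2$, and an individual alive at $T$ is a leaf with probability $\rho$. Either event makes the ancestor successful. This proves (i).

Condition on a given division being the first node, on its time $t$, and on everything outside the families of its two daughters. These two families are then independent, and are only conditioned to be successful. Their reduced trees thus have law $\Q^t_\vartheta$. Let $K(s,\cdot)$ be the defective density of the first node time under $\Q^s_\vartheta$. Then $K$ determines $\Q^0_\vartheta$, and
\begin{equation}\label{eq:K}
U=K+2K\star U .
\end{equation}
Hence $U$ determines $K$ and $\Q_\vartheta^0$. Conversely, under $\Q^0_\vartheta$, the times $t_u$ have mean density $U(0,s)>0$, and the pairs $(t_u,t_w)$, $u\prec w$, have mean density $2U(0,s)U(s,t)$. So $\Q^0_\vartheta$ determines the continuous function $U$.

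A binary tree has one more leaf than it has nodes, so
\begin{equation}\label{eq:leaves}
M(s)=1+\int_s^TU(s,t)dt.
\end{equation}
This gives the first identity in \eqref{eq:rec}, and shows that $U$ and $V$ determine each other. The second identity follows from \eqref{eq:UM} and $q=vM/\lambda$. This proves (ii) and (iii).

For (iv), note that \eqref{eq:leaves} can be written
\begin{equation}\label{eq:q}
q(s)=\rho m(s,T)N(s,T)-\int_s^Tm(s,t)\lambda(t)H(s,t)q(t)^2dt .
\end{equation}
By Gronwall's lemma, this equation has at most one bounded solution. Take $v,V,M,\rho,\mu$ as in (iv), and insert $\bar q=vM/\lambda$ in the right-hand side. Since $\rho m(s,T)=\bar q(s)M(s)/N(s,T)$, the result is $\bar q(s)M(s)\big(1-\int_s^TV(s,t)dt\big)=\bar q(s)$. So $\bar q$ is the probability of success, and \eqref{eq:UM} returns the given $M$ and $V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}

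For a function $F$ on $\Delta$, put $F^*(s,t)=F(s,t)\exp(-\int_s^t\lambda)$, using $\wt\lambda$ for the second parameter. Let
\[
Z=H^*-N^*,\qquad W(s,t)=\big(B(t-s)-1\big)S^*(s,t).
\]
Equations \eqref{eq:H} and \eqref{eq:N} give $\partial_tN^*=\lambda Z$, and
\begin{equation}\label{eq:system}
H^*(s,t)=1+Z(s,t)+\int_s^t\lambda(r)Z(s,r)dr,\qquad Z=W+2H^*\star_\lambda W .
\end{equation}
In Steps 1--3 we assume that $\Q^0_{\wt\vartheta}=\Q^0_\vartheta$, so that $\wt G=G$.

\medskip\noindent\emph{Step 1.} Let $\phi(s)=-\delta\log N(s,T)$. Then
\begin{equation}\label{eq:gauge}
\wt H(s,t)=H(s,t)e^{\phi(t)-\phi(s)} .
\end{equation}
On the diagonal, $H=1$ and $\partial_tH=B'(0)+\lambda$. Therefore $\phi'=g'(0)+c$. By \eqref{eq:N}, $\phi(T)=0$ and $\phi'(T)=c(T)$. It follows that $g'(0)=0$ and $\phi=-C$, that is,
\begin{equation}\label{eq:stars}
\wt H^*=H^*,\qquad \wt N^*(\cdot,T)=N^*(\cdot,T).
\end{equation}
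By \eqref{eq:system}, on any band $\{t-s\le a\}$ the conditions $H^*=1$, $Z=0$ and $W=0$ are equivalent. Hence $a_{\wt B}=a_B$. Call this number $a$, and assume $a\le T/2$.

\medskip\noindent\emph{Step 2.} We show that $c$ is constant. Put
\[
\eta(y)=B(a+y)-1,\qquad \eta_1(y)=\int_0^y\eta,\qquad \omega(y)=\sup_{[0,y]}|\eta|,\qquad p(s)=e^{-2\int_s^{s+a}\lambda}.
\]
Note that $\omega(y)>0$ for $y>0$. Fix $s<T-a$, and let $t=s+a+y$ with $y\downarrow0$. We have
\[
S^*(s,t)=p(s)\big(1-2\lambda(s+a)y+o(y)\big).
\]
In $H^*\star_\lambda W$ only $r\in[s,s+y]$ contributes, and there $H^*(s,r)S^*(r,t)\to p(s)$ uniformly. So \eqref{eq:system} gives
\begin{multline}\label{eq:exp}
H^*(s,s+a+y)-1\\
=p(s)\Big(\eta(y)-2\lambda(s+a)y\eta(y)+\big(2\lambda(s)+\lambda(s+a)\big)\eta_1(y)\Big)+o\big(y\omega(y)\big).
\end{multline}
Equate this with the corresponding expansion of $\wt H^*$. To leading order, $\wt p(s)\wt\eta=p(s)\eta+O(y\omega+y\wt\omega)$. Hence $\wt\omega$ and $\omega$ are comparable, and
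\begin{equation}\label{eq:first}
\wt\eta=\zeta\eta+O(y\omega),\qquad \zeta=p(s)/\wt p(s)=\exp\Big(2\int_s^{s+a}c\Big).
\end{equation}
In particular $\zeta=\lim_{y\to0}\wt\omega/\omega$ does not depend on $s$, so $c(s+a)=c(s)$. Now insert \eqref{eq:first} in the terms $y\wt\eta$ and $\wt\eta_1$ of the expansion of $\wt H^*$. We obtain
\[
\zeta^{-1}\wt\eta(y)-\eta(y)=c(s)\big(2y\eta(y)-3\eta_1(y)\big)+o\big(y\omega(y)\big).
\]
The left-hand side does not depend on $s$. So $c$ is constant on $[0,T-a]$, provided that
\begin{equation}\label{eq:half}
\limsup_{y\downarrow0}\frac{|2y\eta(y)-3\eta_1(y)|}{y\omega(y)}\ge\frac12 .
\end{equation}
If $\eta'(0)\ne0$, this ratio tends to $1/2$. Otherwise $|\eta(y)|/y$ tends to $0$, and is not identically zero in any neighbourhood of $0$. Maximising it over shrinking intervals gives points $y_j\to0$ with $|\eta(z)|\le z|\eta(y_j)|/y_j$ for $z\le y_j$. At these points $\omega=|\eta|$ and $|\eta_1|\le y|\eta|/2$, which proves \eqref{eq:half}.

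Since $c(s+a)=c(s)$ and $a\le T/2$, the function $c$ is constant on $[0,T]$.

\medskip\noindent\emph{Step 3.} We show that $c=0$. From $\partial_tN^*=\lambda(H^*-N^*)$ and \eqref{eq:stars},
\[
\partial_t\,\delta N^*=cZ-\wt\lambda\,\delta N^*,\qquad \delta N^*(s,s)=\delta N^*(s,T)=0 .
\]
With $w(t)=\exp(-\int_t^T\wt\lambda)$, this yields
\begin{equation}\label{eq:key}
\int_s^TZ(s,t)c(t)w(t)dt=0\qquad\text{for all }s .
\end{equation}
By the second equation of \eqref{eq:system}, the function $\Phi(s)=\int_s^TW(s,t)c(t)w(t)dt$ satisfies $\Phi(s)+2\int_s^TH^*(s,r)\lambda(r)\Phi(r)dr=0$. So $\Phi=0$. If the constant $c$ is not zero, taking $s=T-a-y$ gives
\[
\int_0^y\eta(z)k(y,z)dz=0,\qquad k(y,z)=w(T-y+z)S^*(T-a-y,T-y+z).
\]
The kernel $k$ is positive and $C^1$. Differentiating in $y$ gives a homogeneous Volterra equation of the second kind for $\eta$. Then $\eta=0$, contrary to the definition of $a$.

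Thus $\wt\lambda=\lambda$ and $\wt H=H$. Equation \eqref{eq:H} determines $f$. It then determines $S(s,t)=1-\int_s^t\lambda(r)f(s,r)dr$, and $B=f/S$. Finally, \eqref{eq:rec} determines $\mu$ and $\rho$.

\medskip\noindent\emph{Step 4.} Let $a=a_B>T/2$ and let $c$ be as in the statement. Take $\wt B=B$ and $\wt\lambda=\lambda+c$. If $t-s>a$, then $[s,t]$ contains the support of $c$, and $B(r-s)=1$ on this support. As $\int c=0$, we get $\wt W=W$. Moreover $Z(s,r)c(r)=0$ and $c(r)W(r,t)=0$ identically. So $(H^*,Z)$ also solves the system \eqref{eq:system} for the new parameter. By uniqueness, $\wt H^*=H^*$ and $\wt N^*=N^*$, whence $\wt G=G$.

Apply Proposition~\ref{prop:V}(iv) with $\wt v=v$. Then $\wt M=M$ and $\wt N(s,T)=N(s,T)e^{C(s)}$, so \eqref{eq:rec} gives exactly \eqref{eq:congr}. For small $c$ this parameter belongs to $\Theta$, and its kernel is $V$. \qed

\subsection{Proof of Proposition~\ref{prop:ext}}

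The proof of Proposition~\ref{prop:V}(i)--(iii) applies in both models, with the modification given below for (ii). Consider two parameters with the same law.

(i) By \eqref{eq:H}, uniformly in $s$ as $x\to0$,
\begin{equation}\label{eq:power}
H(s,s+x)=B(x)-\gamma_k\lambda(s)x^{2k+1}+o(x^{2k+1}),
\end{equation}
where
\[
\gamma_k=\frac1{k+1}-2\int_0^1z^k(1-z)^kdz\ge\frac1{k+1}-\frac2{(k+1)(k+2)}>0.
\]
So $V(s,t)\sim v(t)(t-s)^k$ as $s\uparrow t$. This determines $k$ and $v$, and \eqref{eq:gauge} follows. By \eqref{eq:power}, $\wt B(x)/B(x)=1+\phi'(s)x+o(x)$ for each $s<T$, so $\phi'$ is constant. Since $H(T,T)=0$, we have $\phi'(T)=0$. Hence $\phi=0$ and $\wt H=H$. Now \eqref{eq:power} shows that $c$ is constant, and $0=\delta N(0,T)=c\int_0^TH(0,t)dt$ gives $c=0$. We conclude as in Step 3 above.

(ii) Multiply $S(s,t)$ and $f(s,t)$ by $\exp(-\int_0^{t-s}D)$, and define $N$ by the last expression in \eqref{eq:N}. This factor is $1+O((t-s)^2)$. So the derivation of $g'(0)=0$ and \eqref{eq:stars} is unchanged, and \eqref{eq:exp} becomes
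\[
H^*(s,s+x)=B(x)e^{-\int_0^xD}-\tfrac12B'(0)\lambda(s)x^2+o(x^2).
\]
Thus $c$ is constant. It is zero because $V(T,T)=\rho\lambda(T)$ and $\rho$ is known. Then $q(t)=U(t,t)/\lambda(t)$ is determined, and so are $mH$ and $(mN)(\cdot,T)$ by \eqref{eq:UM}. Volterra inversion gives $mf$ and $(mS)(\cdot,T)$. Their ratio at $(s,T)$ is $B(T-s)$. With $B$ and $\lambda$ known, $mf$ gives $\int_s^t\mu+\int_0^{t-s}D$, hence $\mu$ and $D$. \qed

\subsection{Proof of Theorem~\ref{thm:up}}

\subsubsection*{Linearisation}

\begin{lem}\label{lem:lin}
For two pairs $(B,\lambda)$ satisfying \eqref{eq:class},
\begin{equation}\label{eq:lin}
\delta G(s,t)=P(s,t)g(t-s)+Q(s,t)C(t)+R(s,t),\qquad \delta\log N(s,T)=C(s)+\nu(s),
\end{equation}
where
\begin{align*}
R(s,t)&=\int_s^tF(s,t,r)C(r)dr+\int_0^{t-s}E(s,t,x)g(x)dx+\nu(t)-\nu(s),\\
\nu(s)&=\int_s^TF_1(s,r)C(r)dr+\int_0^{T-s}E_1(s,x)g(x)dx .
\end{align*}
The kernels $P,Q,E,F,E_1,F_1$ are uniformly bounded in $C^1$. For the uniform norm, they depend continuously on the two pairs in $C^2\times C^1$. Moreover $P\gtrsim1$ and
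\begin{equation}\label{eq:Q}
Q(s,t)=\tfrac12\big(B'(0)+\wt B'(0)\big)(t-s)+O\big((t-s)^2\big).
\end{equation}
When the two pairs coincide, the right-hand sides of \eqref{eq:lin}, as linear expressions in $(g,c)$, are the differentials of $G$ and $\log N(\cdot,T)$.
\end{lem}

\begin{proof}
Let a dot denote the derivative in the direction $(g,c)$. Then
\begin{equation}\label{eq:fdot}
\dot f(s,t)=S(s,t)g(t-s)-f(s,t)\Big(\int_s^tB(r-s)c(r)dr+\int_0^{t-s}\lambda(s+x)g(x)dx\Big).
\end{equation}
Let $\alpha_s$ be the sum of the unit mass at $s$ and the measure $2H(s,s')\lambda(s')ds'$. Let $\alpha^t$ be the sum of the unit mass at $t$ and $2\lambda(t')H(t',t)dt'$. Differentiating \eqref{eq:H} and solving for $\dot H$ gives
\begin{equation}\label{eq:Hdot}
\dot H(s,t)=\iint_{s\le s'\le t'\le t}\dot f(s',t')\,\alpha_s(ds')\alpha^t(dt')+2(H\star_cH)(s,t).
\end{equation}
By Fubini's theorem,
\[
\dot H(s,t)=S(s,t)g(t-s)+\int_0^{t-s}E_0(s,t,x)g(x)dx+\int_s^t\Xi(s,t,r)c(r)dr .
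\]
Here $E_0$ is a finite sum of products of $C^1$ functions and of their integrals between affine limits, so it is $C^1$. The other kernel is
\[
\Xi(s,t,r)=2H(s,r)H(r,t)-\int_{[s,r]}\int_{[r,t]}B(r-s')f(s',t')\,\alpha^t(dt')\alpha_s(ds').
\]
It is $C^2$, because $B,f,H$ are $C^2$ and the $C^1$ function $\lambda$ is only evaluated at integration variables. By \eqref{eq:H},
\[
\Xi(s,t,s)=H(s,t),\qquad \Xi(s,t,t)=H(s,t)\big(1-Q(s,t)\big),
\]
where
\[
Q(s,t)=\frac1{H(s,t)}\int_{[s,t]}\big(B(t-s')-1\big)f(s',t)\alpha_s(ds')=B'(0)(t-s)+O\big((t-s)^2\big).
\]
Put $P=S/H$, $E=E_0/H$ and $F=\partial_r\Xi/H$. Integrating by parts with $c=-C'$, we find
\[
\frac{\dot H}{H}=C(s)-C(t)+Pg(t-s)+QC(t)+\int_s^tFC+\int_0^{t-s}Eg .
\]
Next, $\dot N(s,T)=\int_s^T\big(c(t)H(s,t)+\lambda(t)\dot H(s,t)\big)dt$. The kernel of $g$ in this expression is $C^1$. The kernel of $c$ is $H(s,r)+\int_r^T\lambda(t)\Xi(s,t,r)dt$, which is $C^2$ and equals $N(s,T)$ at $r=s$. As $C(T)=0$, integration by parts gives $\dot N(s,T)/N(s,T)=C(s)+\nu(s)$, with $\nu$ of the stated form.

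This proves the formulae for the differentials. They used no lower bound on $|B'(0)|$, so we may average the kernels along the segment joining the two pairs. This gives \eqref{eq:lin} and \eqref{eq:Q}.
\end{proof}

\subsubsection*{Stability}
The next deterministic estimate is the main step.

\begin{prop}\label{prop:stab}
Fix $\tau\in(0,T)$. Let $\vartheta,\wt\vartheta\in\Theta_\beta$, and let $h$ be small enough, depending only on $\beta,b,L,T,\tau$. Suppose that
\begin{equation}\label{eq:hyp}
\Big|\iint_A\delta V\Big|\le h^{\beta+3}\qquad\text{for every strip $A$ of width }h .
\end{equation}
Then $|g|\lesssim h^{\beta+2}$ on $[0,T-\tau]$. On $[\tau,T]$, we have $|c|+|\delta\rho|\lesssim h^{\beta+1}$ and $|\delta\mu|\lesssim h^\beta$.
\end{prop}

\begin{proof}
Put $\varepsilon=h^{\beta+2}$.

\medskip\noindent\emph{Step 1: a first bound.} Squares of side $h$ are strips, so Lemmas~\ref{lem:reg} and~\ref{lem:interp} give
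\begin{equation}\label{eq:sup}
\|\delta V\|_\infty\lesssim h^{\beta+1}.
\end{equation}
By Theorem~\ref{thm:id}, the continuous map $\vartheta\mapsto V$ is injective on the compact set $\Theta_\beta$. Hence $\wt\vartheta-\vartheta\to0$ in $C^2\times C^1\times C^0\times\mathbb R$, uniformly as $h\to0$. For small $h$, $B'(0)$ and $\wt B'(0)$ therefore have the same sign, and the coefficient in \eqref{eq:Q} has modulus at least $b$.

\medskip\noindent\emph{Step 2: integrals along lines.} Let $A$ be a strip with $J=[j,j+h]$. By \eqref{eq:sup}, on $A$,
\[
\delta\log V(s,t)=\frac{\delta V(s,t)}{V(s,j+\iota s)}+O(\varepsilon).
\]
The denominator is a Lipschitz function of $s$ alone, and \eqref{eq:hyp} holds for every subinterval of $I$. Integrating by parts in $s$, we get $\iint_A\delta\log V=O(h\varepsilon)$.

Let $I_1,I_2\subset[0,t_0]$ be intervals of equal length, with $T-t_0$ bounded below. Then
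\begin{equation}\label{eq:hor}
\Big|\int_{I_1}\delta G(s,t)ds-\int_{I_2}\delta G(s,t)ds\Big|\lesssim\varepsilon,\qquad t\in[t_0,T].
\end{equation}
Indeed, this function of $t$ is bounded for $\|\cdot\|_{\beta+2}$. It is unchanged if $\delta G$ is replaced by $\delta\log V$, because $\delta\log v(t)$ cancels. Its means over intervals of length $h$ are therefore $O(\varepsilon)$, and Lemma~\ref{lem:interp} applies.

Similarly, uniformly in $t_1\in[T/2,T]$,
\begin{equation}\label{eq:diag}
\Big|\int_{t_1}^T\delta G(t-x,t)dt\Big|\lesssim\varepsilon,\qquad x\in[0,t_1].
\end{equation}
To see this, let $\Phi(x)=\int_{t_1}^T\delta\log V(t-x,t)dt$. The integral in \eqref{eq:diag} equals $\Phi(x)-\Phi(0)$, so $\|\Phi\|_{\beta+2}\lesssim1$. If $|J|=h$, then $\int_J\Phi$ is the integral of $\delta\log V$ over the union of a strip and a set of area at most $h^2$. By \eqref{eq:sup} it is $O(h\varepsilon)$. Lemma~\ref{lem:interp} gives $\Phi=O(\varepsilon)$.

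\medskip\noindent\emph{Step 3: early times and large ages.} Define
\[
X(\sigma)=\sup_{[\sigma,T]}|C|+\sup_{[0,T-\sigma]}|g|,\qquad \bar X=\sup_{0<\sigma\le T}\sigma^2X(\sigma).
\]
We show that, for some $\sigma_0>0$ depending only on $\beta,b,L,T$,
\begin{equation}\label{eq:apriori}
\bar X\lesssim\varepsilon+X(\sigma_0).
\end{equation}
All constants in this step are independent of $\sigma$.

By Lemma~\ref{lem:lin}, $|R(s,t)|\lesssim\int_s^TX\le\bar X/s$. Apply \eqref{eq:diag} with $x=T-\sigma$ and $t_1=T-\sigma/2$. On the segment of integration, $s\ge\sigma/2$ and $t\ge T/2$. Since $P\gtrsim1$,
\begin{equation}\label{eq:gbound}
|g(T-\sigma)|\lesssim(\varepsilon+\bar X)/\sigma .
\end{equation}

Now let $\sigma\le T/4$ and $\sigma/2\le s\le\sigma\le t\le2\sigma$. On this region $F$ is constant up to $O(\sigma)$, and $t-s\le T/2$. So \eqref{eq:lin} and \eqref{eq:Q} give
\[
\delta G(s,t)=b_1(t-s)C(t)+\psi(t)-\psi(s)+O\big(\sigma^2X(\sigma/2)+X(T/2)\big),
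\]
where $|b_1|\ge b$, and $\psi$ is $\nu$ plus a multiple of a primitive of $C$. The error term is $O(\bar X)$. Use \eqref{eq:hor} with $I_1=[\sigma/2,3\sigma/4]$ and $I_2=[3\sigma/4,\sigma]$. The term $\psi(t)$ cancels, and $\psi(s)$ contributes a constant. Thus $b_1\sigma^2C(t)/16$ is constant on $[\sigma,2\sigma]$ up to $O(\varepsilon+\sigma\bar X)$.

Sum these bounds on the oscillation of $C$ over dyadic scales, and use $X(T/4)\lesssim\bar X$. Together with \eqref{eq:gbound}, this gives
\[
\sigma^2X(\sigma)\le C_1(\varepsilon+\sigma\bar X),\qquad 0<\sigma\le T,
\]
for a constant $C_1$. Taking $\sigma_0=\min\{T/2,1/(2C_1)\}$ proves \eqref{eq:apriori}.

\medskip\noindent\emph{Step 4: compactness.} We claim that $X(\sigma_0)\lesssim\varepsilon$. If not, there is a sequence of triples $(\vartheta,\wt\vartheta,h)$ satisfying \eqref{eq:hyp} along which $\varepsilon/X(\sigma_0)\to0$. As $X$ is bounded, $h\to0$. By Step 1, we may assume that both parameters converge to the same point of $\Theta_\beta$.

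Divide $g,C,R$ and $\delta G$ by $X(\sigma_0)$, keeping the same notation. By \eqref{eq:apriori}, the functions $C$ and $g$ are locally uniformly bounded on $(0,T]$ and $[0,T)$ respectively. The functions $R$ are then uniformly bounded and uniformly Lipschitz on each set $\Delta\cap\{s\ge\sigma\}$. The right-hand sides of \eqref{eq:hor} and \eqref{eq:diag} become $o(1)$.

For $x\le T-\sigma$ and $t_1=T-\sigma/2$, \eqref{eq:diag} reads
\begin{equation}\label{eq:gid}
g(x)\int_{t_1}^TP(t-x,t)dt=-\int_{t_1}^T\big(Q(t-x,t)C(t)+R(t-x,t)\big)dt+o(1).
\end{equation}
Next fix $t_*\in(0,T]$ and a small $\sigma>0$. Put $\varphi={\bf 1}_{[t_*-4\sigma,t_*-3\sigma]}-{\bf 1}_{[t_*-3\sigma,t_*-2\sigma]}$. For $t\le T$ with $|t-t_*|\le\sigma$, \eqref{eq:hor} reads
\begin{equation}\label{eq:Cid}
C(t)\int\varphi(s)Q(s,t)ds=-\int\varphi(s)\big(P(s,t)g(t-s)+R(s,t)\big)ds+o(1).
\end{equation}
By \eqref{eq:Q}, the integral on the left has modulus at least $b\sigma^2/2$ if $\sigma$ is small.

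All integrals in \eqref{eq:gid} and \eqref{eq:Cid} are uniformly Lipschitz in $x$ and $t$ respectively. For the one containing $g(t-s)$, this is seen by substituting $x=t-s$. By the Arzel\`a--Ascoli theorem, a subsequence of $(g,C)$ converges locally uniformly. Its limit, again written $(g,C)$, is continuous, and satisfies $g(0)=C(T)=0$ and $X(\sigma_0)=1$. It solves \eqref{eq:gid} and \eqref{eq:Cid} with the limiting kernels and no error term. These kernels are $C^1$, so $g$ and $C$ are $C^1$.

Put $c=-C'$. By Lemma~\ref{lem:lin}, the normalised $\delta G$ converges to the differential $\dot G$ at the limiting parameter in the direction $(g,c)$. This makes sense on $\{s>0\}$, since $G(s,t)$ involves only times in $[s,T]$ and ages in $[0,T-s]$. By \eqref{eq:hor}, $\dot G(s,t)$ does not depend on $s$. It vanishes on the diagonal, so $\dot G=0$.

\medskip\noindent\emph{Step 5: the differential is injective.} The equation $\dot G=0$ means that $\dot H/H=\phi(t)-\phi(s)$, where $\phi=-\dot N(\cdot,T)/N(\cdot,T)=-C-\nu$. Differentiating on the diagonal gives $\phi'=g'(0)+c$. Since $\nu(T)=\nu'(T)=0$, we get $g'(0)=0$ and $\phi=-C$. The differentials of $H^*$ and $N^*(\cdot,T)$ therefore vanish. Linearising $\partial_tN^*=\lambda(H^*-N^*)$ now gives \eqref{eq:key} for $s>0$, with $w(t)=\exp(-\int_t^T\lambda)$.

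The kernel $Z$ is $C^2$. By \eqref{eq:system}, $Z=0$ and $\partial_sZ=-B'(0)$ on the diagonal. Differentiating \eqref{eq:key} twice gives
\[
B'(0)c(s)w(s)+\int_s^T\partial_s^2Z(s,t)c(t)w(t)dt=0 .
\]
As $B'(0)\neq0$, we get $c=0$. Then $\dot H=0$, so $\dot f=0$ by \eqref{eq:H}. By \eqref{eq:fdot}, $g(x)=B(x)\int_0^x\lambda(s+y)g(y)dy$ for $s>0$ and $x\le T-s$. So $g=0$. This contradicts $X(\sigma_0)=1$, and proves the claim of Step 4.

\medskip\noindent\emph{Step 6: conclusion.} By \eqref{eq:apriori}, $X(\tau)\lesssim h^{\beta+2}$. This is the bound on $g$. Lemma~\ref{lem:interp} applied to $C$ gives the bound on $c$. By \eqref{eq:lin}, $\delta\log N(\cdot,T)=O(h^{\beta+2})$ on $[\tau,T]$. By \eqref{eq:sup} and \eqref{eq:rec}, $\delta v$ and $\delta M$ are $O(h^{\beta+1})$. The second identity in \eqref{eq:rec} then gives
\[
\Big|\delta\log\rho-\int_s^T\delta\mu\Big|\lesssim h^{\beta+1},\qquad s\in[\tau,T].
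\]
Taking $s=T$ bounds $\delta\rho$. Lemma~\ref{lem:interp} with $\gamma=\beta+1$ bounds $\delta\mu$.
\end{proof}

\subsubsection*{Stochastic error}

\begin{lem}\label{lem:conc}
Let $\vartheta\in\bigcup_\beta\Theta_\beta$ and fix the initial ages. There is a deterministic function $\pi$ on $[0,T]$ such that $\pi$, $1/\pi$ and the Lipschitz constant of $\pi$ are bounded in terms of $b,L,T$, and the following holds. For some $\kappa$ and all large $n$, both depending only on $b,L,T$, with probability at least $1-1/n$,
\[
\Big|\Gamma_n(A,\vartheta')-\iint_A\pi(s)(V_\vartheta-V_{\vartheta'})(s,t)\,ds\,dt\Big|\le\kappa\sqrt{h\log n/n}
\]
for all $\vartheta'\in\bigcup_\beta\Theta_\beta$ and all strips $A$ of width $h\ge n^{-1/5}$.
\end{lem}

\begin{proof}
Let the $i$th initial individual have age $x_i$ and probability of success $q_i\ge be^{-LT}$. Put
\[
f_i(s)=B(x_i+s)e^{-\int_0^s\lambda(r)B(x_i+r)dr},\qquad H_i(s)=f_i(s)+2\int_0^sf_i(r)\lambda(r)H(r,s)dr .
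\]
As in Proposition~\ref{prop:V}, the node times of its tree have mean density $U_i(s)=m(0,s)\lambda(s)H_i(s)q(s)^2/q_i$. The function $\pi=2Mn^{-1}\sum_iU_i$ satisfies the stated bounds. By the branching property, the measures
\[
\Pi_1=\frac1n\sum_u\ell_u\delta_{t_u},\qquad \Pi_2=\frac1n\sum_{u\prec w}\delta_{(t_u,t_w)}
\]
have mean densities $\pi(s)$ and $\pi(s)V(s,t)$. (Here $\delta$ is a Dirac mass.)

By thinning, the unconditioned family of an initial individual can be embedded in a Yule process of rate $L^2$. The number $Y$ of jumps of this process before $T$ has a geometric tail. Given $Y$, its jump times are the order statistics of independent variables with density proportional to $e^{L^2t}$ on $[0,T]$, see~\cite{NR}. The number of pairs of jump times in a strip of width $h$ is at most $Y^2$, and has conditional mean $O(hY^2)$. Its second moment is therefore $O(h\E[Y^4])=O(h)$. Conditioning on success multiplies expectations of nonnegative variables by at most $e^{LT}/b$.

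So $\Pi_2(A)$ is an average of independent variables with second moments $O(h)$. Each is at most the square of the number of leaves of its tree. Replace it by $0$ when that tree has more than $C_2\log n$ leaves. For large $C_2$, this changes nothing outside an event of probability $n^{-2}$, and changes the means by $O(1/n)$.

Apply Bernstein's inequality to the $O(n^4)$ sets $\{s\in I,\ t-\iota s\in J\}$ whose intervals have endpoints in $[0,T]\cap(T/n)\mathbb Z$. Any strip lies between two of these sets whose areas differ by $O(1/n)$. With probability at least $1-1/(2n)$, we obtain
\[
|\Pi_2(A)-\E\Pi_2(A)|\lesssim\sqrt{h\log n/n}+(\log n)^3/n\lesssim\sqrt{h\log n/n}
\]
for all strips of width $h\ge n^{-1/5}$. In the same way, with the same probability,
\[
\sup_s|\Pi_1([0,s])-\E\Pi_1([0,s])|\lesssim\sqrt{\log n/n}.
\]
Finally, the function $s\mapsto\int{\bf 1}_A(s,t)V_{\vartheta'}(s,t)dt$ has supremum and total variation $O(h)$, uniformly in $\vartheta'$. Its integral against $\Pi_1-\E\Pi_1$ is thus $O(h\sqrt{\log n/n})$. None of these constants depends on $\beta$.
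\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
On the event of Lemma~\ref{lem:conc}, the true parameter lies in $\mathcal C_n\cap\Theta_\beta$. So $\wh\vartheta_n$ lies in this set too. With $\wt\vartheta=\wh\vartheta_n$, we get $|\iint_A\pi\,\delta V|\le2\kappa\sqrt{h\log n/n}$ for all strips of width $h\ge n^{-1/5}$. Integration by parts in $s$ removes the weight $\pi$ at the cost of a constant. Hence \eqref{eq:hyp} holds when $h$ is a sufficiently large fixed multiple of $h_n$. Proposition~\ref{prop:stab} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

\noindent\emph{Step 1: alternatives.} Let $\vartheta$ be the parameter in the statement. Take a smooth function $\chi$ supported in $(-1,1)$, with $\chi(0)=0$ and $\chi'(0)=1$, and a small constant $\xi>0$. For $z\in(0,T]$ and small $h$, consider one of the two perturbations
\begin{align}
c(t)&=\xi h^{\beta+1}\chi'\big((t-z)/h\big),\qquad g=0,\label{eq:pert1}\\
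g(x)&=\xi h^{\beta+2}\chi\big((x-z)/h\big),\qquad c=0.\label{eq:pert2}
\end{align}
We take either $z=T$ or $[z-h,z+h]\subset\mathcal D$. Then $g$ and $C$ are $O(\xi h^{\beta+2})$ and are supported in $[z-h,z+h]$. Also $\|g\|_{\beta+2}+\|c\|_{\beta+1}\lesssim\xi$.

Keep $\wt v=v$, and define $\wt\mu,\wt\rho$ by Proposition~\ref{prop:V}(iv). This gives $\wt\rho=\rho\lambda(T)/\wt\lambda(T)$ and
\begin{equation}\label{eq:dmu}
\delta\mu=-\big(\log(1+c/\lambda)\big)'+\Psi',\qquad \Psi=2\,\delta\log M-\delta\log N(\cdot,T).
\end{equation}
By Lemma~\ref{lem:reg} and \eqref{eq:rec}, for small $\xi$ the function $\wt M$ is well defined, $\|\Psi\|_{\beta+1}\lesssim\xi$ and $\|\delta\mu\|_\beta\lesssim\xi$. Since all constraints are strict at $\vartheta$, we have $\wt\vartheta\in\Theta_\beta$.

By \eqref{eq:lin}, $\|\Psi\|_\infty\lesssim h^{\beta+2}$. Lemma~\ref{lem:interp}, applied at scale $h^{(\beta+2)/(\beta+1)}$, gives $\|\Psi'\|_\infty=o(h^\beta)$. For the perturbation \eqref{eq:pert1}, \eqref{eq:dmu} therefore yields, uniformly,
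\begin{equation}\label{eq:sep}
\delta\mu=-c'/\lambda+o(h^\beta).
\end{equation}

\medskip\noindent\emph{Step 2: information.} Write $|F|^2=\sup_s\int_s^TF(s,t)^2dt$. In \eqref{eq:lin} we have $R=O(\xi h^{\beta+3})$. For each $s$, the other two terms are $O(\xi h^{\beta+2})$ and vanish outside an interval of length $2h$. Hence $|\delta G|^2\lesssim\xi^2h^{2\beta+5}$. Since $\wt v=v$, the same bound holds for $|\delta V|^2$. By \eqref{eq:rec}, it holds for $\|\delta M\|_\infty^2$ and $|\delta U|^2$. Equation \eqref{eq:K} gives
\[
\delta K+2\,\delta K\star\wt U=\delta U-2K\star\delta U .
\]
By Minkowski's inequality and Gronwall's lemma, $|\delta K|\lesssim|\delta U|$.

A branch starting at time $s$ ends in a node with density $K(s,\cdot)$, and otherwise ends in a leaf. Considering only the fate of its first individual, we see that
\[
K(s,t)\ge m(s,t)\lambda(t)f(s,t)q(t)^2\gtrsim1,\qquad 1-\int_s^TK(s,t)dt\ge\rho m(s,T)S(s,T)\gtrsim1 .
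\]
The $\chi^2$ divergence between the two laws of a branch is thus $O(|\delta K|^2)$, and so is the Kullback divergence. The mean number of branches is bounded. The chain rule, applied generation by generation, gives for the $n$ trees
\begin{equation}\label{eq:KL}
\mathrm{KL}(\PP_{\wt\vartheta},\PP_\vartheta)\lesssim\xi^2nh^{2\beta+5}.
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.} We use \cite[Theorem 2.5]{Tsy}. Suppose that $k+1\ge3$ hypotheses are pairwise at distance at least $2r$, and that $\mathrm{KL}(\PP_j,\PP_0)\le\frac1{10}\log k$ for $j=1,\dots,k$. Then every estimator has error at least $r$, under one of them, with probability bounded below by an absolute positive constant.

Take $h=h_n$, and $k\asymp1/h$ points $z$ such that the intervals $[z-h,z+h]\subset\mathcal D$ are disjoint. The bound \eqref{eq:KL} is $O(\xi^2\log n)$, while $\log k\gtrsim\log n$. So the information condition holds for a small fixed $\xi$. The perturbations \eqref{eq:pert1} separate $\lambda$ by a multiple of $h^{\beta+1}$ and, by \eqref{eq:sep}, separate $\mu$ by a multiple of $h^\beta$. The perturbations \eqref{eq:pert2} separate $B$ by a multiple of $h^{\beta+2}$.

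For $\rho$, use \eqref{eq:pert1} with $z=T$ and $h=n^{-1/(2\beta+5)}$. Then $|\delta\rho|\gtrsim\xi h^{\beta+1}$. By \eqref{eq:KL} and Pinsker's inequality, the two laws are at total variation distance at most $1/2$ for small $\xi$. The two-point bound concludes the proof. \qed

\section{\textsc{Appendix}}

\subsection{Proof of Lemma~\ref{lem:reg}}

Uniform bounds and continuity follow from \eqref{eq:H}, \eqref{eq:N}, \eqref{eq:q} and Gronwall's lemma. The lower bounds follow from $H\ge f$, $N\ge1$ and $\rho m(s,T)\le q(s)\le1$.

If $\varphi(s,r,t)$ has H\"older smoothness $\gamma$, so does $\int_s^t\varphi(s,r,t)dr$, by the substitution $r=s+z(t-s)$. The partial derivatives of $-\log S$ in $t$ and $s$ are
\[
\lambda(t)B(t-s)\qquad\text{and}\qquad-\lambda(s)-\int_s^t\lambda(r)B'(r-s)dr .
\]
So $S$ and $f$ are $C^1$ on $\Theta$, and have smoothness $\beta+2$ on $\Theta_\beta$. The two forms of \eqref{eq:H} give
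\[
\partial_tH=\partial_tf+2\lambda(t)H+2H\star_\lambda\partial_tf,\qquad
\partial_sH=\partial_sf-2\lambda(s)H+2\,\partial_sf\star_\lambda H .
\]
Hence $H$ is $C^1$. On $\Theta_\beta$, a bound on $\|H\|_\gamma$ with $\gamma\le\beta+1$ implies a bound on $\|H\|_{\gamma+1}$. Iterating gives $\|H\|_{\beta+2}\lesssim1$. The same differentiation shows that
\[
\|F_1\star_cF_2\|_{\beta+2}\lesssim\|F_1\|_{\beta+2}\|c\|_{\beta+1}\|F_2\|_{\beta+2}.
\]
This bounds $N$, hence $G$. Applied to \eqref{eq:fdot} and \eqref{eq:Hdot} along the segment joining two pairs, it also gives the bounds on $\delta H$ and $\delta N$.

Differentiating \eqref{eq:q} shows that $q$ is $C^1$, and that a bound on $\|q\|_\gamma$ with $\gamma\le\beta$ implies a bound on $\|q\|_{\gamma+1}$. So $\|q\|_{\beta+1}\lesssim1$, and \eqref{eq:UM} gives the claims for $M$ and $V$. The $C^1$ bounds involve only $b,L,T$. \qed

\subsection{Proof of Lemma~\ref{lem:interp}}

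We treat $\Delta$; the case of an interval is the same. Let $k=\lceil\gamma\rceil$. Every point $z\in\Delta$ is within distance $O(h)$ of a block of $k\times k$ adjacent squares of side $h$ contained in $\Delta$. On this block, $\varphi$ differs by $O(h^\gamma)$ from its Taylor polynomial of degree $k-1$ at $z$. The means of this polynomial over the $k^2$ squares are therefore $O(h^\gamma)$.

A polynomial in one variable, of degree less than $k$, with mean zero on $k$ adjacent intervals has $k$ roots, so it vanishes. By tensorisation, the $k^2$ means determine any polynomial of degree less than $k$ in each variable. Rescale the block by $h^{-1}$ and use the equivalence of norms in finite dimension. The Taylor polynomial is then $O(h^\gamma)$ at $z$, and its first derivatives are $O(h^{\gamma-1})$ there. \qed

\end{document}
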